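\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf E}
\newcommand{\sm}{\setminus}

\title{\bfseries A Short Regret Analysis of MaxMin-UCB, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Saha and Gopalan (2019), an $O(\frac nm\ln T)$ regret bound for the algorithm MaxMin-UCB under top-$m$ ranking feedback on subsets of $n$ items. We give a short, self-contained proof and correct the statement. After one change in how the algorithm fills the spare places of a subset, the published inequality holds with its exact constants, by a one-page argument. For the unchanged algorithm, another half page gives the published $\ln T$ term, with a larger term independent of $T$. Some amendment is unavoidable, because the published inequality is false for the unchanged algorithm. We also give a short proof of the accompanying lower bound.
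\end{abstract}

\section{Introduction}

In many online decision problems the learner never sees the value of what it offers. It sees only how the offered items compare with one another. Dueling bandits model this for pairs of items, and the RUCB algorithm of Zoghi et al.\ \cite{RUCB} attains logarithmic regret there.

Saha and Gopalan \cite{SG} extended RUCB to larger subsets whose top $m$ items are revealed in order. Their main theorem \cite[Thm.~5]{SG} bounds the regret of the resulting algorithm, MaxMin-UCB, by $O(\frac nm\ln T)$ with explicit constants. Its proof uses seven lemmas and a concentration result imported from \cite{PAC}.

The delicate point is the factor $1/m$. When few items remain in doubt, the algorithm pads its subset to size $m+1$, and the padding costs regret. The proof in \cite[Lem.~22, Case~2]{SG} observes that exploration stops once every item has been compared often enough, and concludes that no item is compared more often than that. This controls the smallest count, whereas the theorem needs the largest. Our contributions are as follows.

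\medskip\noindent\textbf{(1).} We prove the published inequality, with the same constants and for all instances and parameters, when the padding consists of the least-used items (Thm.~\ref{thm:main}(a)). The proof is two short lemmas and a one-paragraph invariant. Its only probabilistic estimate is Hoeffding's inequality. For $m=1$ the algorithm is unchanged.

\medskip\noindent\textbf{(2).} For the original padding rule we obtain the published coefficient of $\ln T$, with a larger additive constant (Thm.~\ref{thm:main}(b)). The same two lemmas apply, and one monotone quantity replaces the invariant.

\medskip\noindent\textbf{(3).} We do not prove the published additive constant for the original rule, because that statement is false (Thm.~\ref{thm:false}). The counterexample is not needed for (1) or (2).

\medskip
The separate top-$k$ regret problem of \cite{SG} is not treated. Appendix~\ref{app:rel} discusses related work and says which ideas are inherited.

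\section{Preliminaries and Problem Statement}

\textbf{Notation.} Let $[n]=\{1,\dots,n\}$, and fix integers $1\le m<k\le n$.

\begin{defn}[Multinomial logit model]
Each item $i\in[n]$ has an unknown weight $\theta_i>0$. A \emph{draw} from a nonempty set $S$ returns $i\in S$ with probability $\theta_i/\sum_{j\in S}\theta_j$.
\end{defn}

The best item is unique, and we label it $1$. Put $p_{ij}=\theta_i/(\theta_i+\theta_j)$. For $i\ne1$ put $\Delta_i=p_{1i}-\frac12\in(0,\frac12)$ and $\hat\Delta_i=\theta_1-\theta_i$, and let $\hat\Delta_{\max}=\max_i\hat\Delta_i$.

\subsection{Feedback model}
In round $t$ the learner plays a nonempty set $S_t$ of at most $k$ items. It observes $\min(m,|S_t|)$ successive draws from $S_t$, made without replacement. A set of size $m+1$ is therefore ranked completely, with the undrawn item last.

\subsection{Decisions and regret}
The \emph{Winner-regret} after $T$ rounds is
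\[
R_T=\sum_{t=1}^T\frac1{|S_t|}\sum_{i\in S_t}(\theta_1-\theta_i).
\]
A round costs at most $\hat\Delta_{\max}$, and it costs nothing if $S_t=\{1\}$.

\section{Minimising Winner-regret}\label{sec:main}

We first recall what rate is possible, and then turn to the main theorem. The two proofs are independent.

\subsection{Lower bound on Winner-regret}

Following \cite{LR}, call an algorithm \emph{No-regret} if, on every instance, it plays each suboptimal set $o(T^\beta)$ times in expectation, for every $\beta>0$.

\begin{thm}[Lower bound; cf.\ {\cite[Thm.~4]{SG}}]\label{thm:lb}
If $\theta_1>\theta_2=\dots=\theta_n$, every No-regret algorithm satisfies
\[
\liminf_{T\to\infty}\frac{\E[R_T]}{\ln T}\ge\frac{\theta_1}{\theta_1/\theta_2-1}\cdot\frac{n-1}{m}.
\]
\end{thm}

\noindent\textbf{Proof sketch.} The information gained about one weight is at most a constant times the expected number of times that item is drawn. A weakest item of $S$ is drawn with probability at most $m/|S|$. (Complete proof in Appendix~\ref{app:lb}.)\hfill$\square$

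\subsection{An order-optimal algorithm and its analysis}

\textbf{Algorithm description.} Fix $\alpha>\frac12$. In round $t$, let $w_{ij}$ count the earlier rounds in which $i$ was ranked above $j$, and set
\[
n_{ij}=w_{ij}+w_{ji},\qquad \hat p_{ij}=\frac{w_{ij}}{n_{ij}},\qquad c_{ij}=\sqrt{\frac{\alpha\ln t}{n_{ij}}},\qquad u_{ij}=\hat p_{ij}+c_{ij},
\]
with $c_{ij}=u_{ij}=\infty$ if $n_{ij}=0$. For $I\subseteq[n]$ let
\[
C(I)=\{i\in I: u_{ij}>\tfrac12\text{ for all }j\in I\sm\{i\}\}.
\]
The members of $C_t=C([n])$ are the \emph{candidates}. MaxMin-UCB keeps a holding set, with $B_0=\emptyset$ and $B_t=B_{t-1}\cap C_t$.

If $|C_t|=1$, it sets $B_t=C_t$ and plays $C_t$. Otherwise the round \emph{explores}. Its \emph{anchor} $a$ is the member of $B_t$ if there is one, and otherwise any candidate (any item, if $C_t=\emptyset$). Starting from $S=\{a\}$, the algorithm adds $m$ \emph{opponents}. A \emph{max-min pick} adds an item $j\notin S$ with the largest \emph{score} $\min_{i\in S}u_{ji}$. We consider two rules, with ties broken arbitrarily.

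\begin{itemize}
\item \textbf{Original rule} (\emph{build\_S} in \cite{SG}). While the \emph{layer} $C([n]\sm S)$ is nonempty and smaller than the number of free places, add all of it. Fill the remaining places by max-min picks.\footnote{We follow the text and analysis of \cite{SG}, in which an exploring set has exactly $m+1$ items. The printed pseudocode has slips in its loop counters and no exit for an empty layer. Read literally, it never adds an opponent when $m=1$.}
\item \textbf{Balanced rule.} Make one max-min pick. Fill the other $m-1$ places with the remaining items that have least often been opponents of the anchor $a$.
\end{itemize}

The rules coincide when $m=1$. As in \cite{SG}, let $D_{1i}=D_{i1}=4\alpha/\Delta_i^2$ and $D_{ij}=\max(D_{1i},D_{1j})$ for $i,j\ne1$, and put
\[
D=\sum_{i<j}D_{ij},\qquad D_{\max}=\max_{i\ne1}D_{1i},\qquad
f(\delta)=\Big[\frac{2\alpha n^2}{(2\alpha-1)\delta}\Big]^{\frac1{2\alpha-1}}.
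\]
For the original rule we also need $\varepsilon=\frac1{10}\min_{i,j\ne1}(p_{ji}-p_{j1})>0$. The case $i=j$ is included in this minimum, so $\varepsilon\le\Delta_j/10$ for all $j\neq1$.

\begin{thm}[High probability regret bound]\label{thm:main}
Let $\alpha>\frac12$ and $\delta\in(0,1)$. With probability at least $1-\delta$, MaxMin-UCB satisfies, for all $T\geq1$,
\begin{equation}\label{eq:main}
R_T\le K\big(2f(\delta)+2D\ln 2D\big)\hat\Delta_{\max}+\frac{\ln T}{m+1}\sum_{i=2}^nD_{\max}\hat\Delta_i,
\end{equation}
where \textup{(a)} $K=1$ under the balanced rule, and \textup{(b)} $K=2D/\varepsilon^4$ under the original rule.
\end{thm}

With $K=1$, \eqref{eq:main} is exactly the inequality of \cite[Thm.~5]{SG}.

\medskip\noindent\textbf{Proof sketch.} After time $f(\delta)$, every exploring round compares its anchor with an under-sampled opponent. So exploration is rare, and item $1$ soon becomes the permanent anchor. It remains to show that, after an initial period, each item is an opponent at most $D_{\max}\ln T+2$ times. Under the balanced rule, the $m$ smallest usage counts always differ by at most one. Under the original rule, a round either plays only under-sampled opponents or raises $\min_j\Delta_j^2n_{1j}$. (Complete proof in Appendix~\ref{app:main}.)\hfill$\square$

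\begin{thm}[Expected regret bound]\label{thm:exp}
For $\alpha>1$, $\E[R_T]$ is at most the right side of \eqref{eq:main} with $2f(\delta)$ replaced by $\frac{2\alpha-1}{\alpha-1}f(1)$.
\end{thm}

\begin{rem}
With $K=1$ this implies the inequality of \cite[Thm.~6]{SG}. On the instances of Thm.~\ref{thm:lb}, the upper and lower coefficients of $\ln T$ agree up to a factor depending only on $\alpha$ and $\theta_1/\theta_2$.
\end{rem}

\section{Necessity of a Correction}\label{sec:false}

\begin{thm}[Counterexample]\label{thm:false}
Use the original rule, and resolve the free choice of anchor in favour of the smallest index. For every sufficiently large integer $\alpha$, there are $n,k,m,\theta,T,\delta$ for which \eqref{eq:main} with $K=1$ fails with probability at least $2\delta$.
\end{thm}

\noindent\textbf{Proof sketch.} Ten very weak items get different numbers of lucky wins at the start. From then on they become candidates one at a time, and each calls for its own exploring round. The same $m-2$ items pad all these rounds. (Complete proof in Appendix~\ref{app:false}.)\hfill$\square$

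\section{Conclusion and Future Work}

The $\frac nm\ln T$ rate follows from the pair-counting argument for RUCB and a bound on how often an item serves as padding. With balanced padding, that bound takes one paragraph. We have not optimised $K$ for the original rule. Our counterexample uses large $\alpha$ and small $\delta$, so it does not decide whether that rule satisfies the published bound in expectation.

\appendix
\section*{Supplementary Material}

\section{Related Works}\label{app:rel}

The closest works are \cite{SG} and its predecessor \cite{RUCB}. The problem, the algorithm, the constants and the lower-bound instances come from \cite{SG}. Lemmas~\ref{lem:conf} and~\ref{lem:count} condense the RUCB argument, which \cite{SG} also adapts, and the integration over $\delta$ is from \cite{RUCB} too. The change of measure in the lower bound is standard \cite{LR,GMS}.

Our proof is shorter than that of \cite{SG} because, until item $1$ is held, it follows just one pair per round. It needs no count of the pairs updated by a ranking, no case split on whether item $1$ is played, and no analysis of later picks in that period. The new steps are the two padding arguments and the counterexample.

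Du et al.\ \cite{DWH} analyse another subset version of RUCB, with a coefficient of $\ln T$ that does not decay like $1/m$. Other later analyses treat different algorithms under winner feedback \cite{AJA,AGS} or pairwise feedback \cite{SGa,WD}. We know of no other proof of \cite[Thm.~5]{SG}, and of no earlier report of the gap.

\section{Properties of the MNL Model}

Write $F=f(\delta)>1$. Hoeffding's inequality says that the mean of $s$ independent Bernoulli$(p)$ variables differs from $p$ by $x$ or more with probability at most $2e^{-2sx^2}$.

\begin{lem}\label{lem:conf}
With probability at least $1-\delta$, in every round and for every pair with $n_{ij}\ge1$,
\begin{equation}\label{eq:conf}
|\hat p_{ij}-p_{ij}|<\sqrt{\alpha\ln\max(n_{ij},F)/n_{ij}}.
\end{equation}
\end{lem}

\begin{proof}
Any played set containing $i$ and $j$ is ranked completely. Given the past, the first draw that lands in $\{i,j\}$ is $i$ with probability $p_{ij}$. Sets are chosen before their feedback is seen, so the successive outcomes of the pair, continued by fresh coins if they stop, are independent Bernoulli$(p_{ij})$ variables. By Hoeffding's inequality and a union bound over pairs and sample sizes, \eqref{eq:conf} fails with probability at most
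\[
n^2\sum_{s\ge1}\max(s,F)^{-2\alpha}\le n^2\int_0^\infty\max(x,F)^{-2\alpha}\,dx=\frac{2\alpha n^2}{2\alpha-1}F^{1-2\alpha}=\delta.\qedhere
\]
\end{proof}

Call this event $G$. Since $n_{ij}<t$, on $G$ every round $t>F$ has $u_{ij}>p_{ij}$ for all $i\ne j$. In particular, $1\in C_t$.

\section{Supplementary for Sec.~\ref{sec:main}}

\subsection{Proof of Thm.~\ref{thm:lb}}\label{app:lb}

Let $x=\theta_1/\theta_2$ and $\varphi(y)=y-1-\ln y$. Fix $a\ne1$ and $y>x$. Let $P$ be the law of the first $T$ rounds, and let $P'$ be their law when $\theta_a$ is multiplied by $y$, which makes $a$ the best item.

A draw that returns $a$ with conditional probability $q$ under $P$ has Kullback--Leibler divergence
\[
\ln(1+q(y-1))-q\ln y\le q\varphi(y).
\]
By the chain rule, $\mathrm{KL}(P,P')$ is at most $\varphi(y)$ times the expected number of draws of $a$ under $P$. There $a$ is a weakest item, so a draw from $s$ items returns it with probability at most $1/s$. Hence $a$ is drawn in round $t$ with probability at most $m/|S_t|$, and
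\[
\mathrm{KL}(P,P')\le m\varphi(y)\,\E[X_a],\qquad X_a=\sum_{t\le T}\frac{\mathbf 1(a\in S_t)}{|S_t|}.
\]

Let $A$ be the event that $\{1\}$ is played more than $T/2$ times. By the No-regret property and Markov's inequality, $P(A)\to1$ and $P'(A)=o(T^{\beta-1})$ for every $\beta>0$. The data-processing inequality gives
\[
\mathrm{KL}(P,P')\ge P(A)\ln\frac1{P'(A)}-\ln2\ge(1-o(1))\ln T.
\]
Now $R_T=(x-1)\theta_2\sum_{a\ne1}X_a$. Sum over $a$, let $T\to\infty$ and then $y\downarrow x$, and use $\varphi(x)\le(x-1)^2/x$.\hfill$\square$

\subsection{Proof of Thm.~\ref{thm:main}}\label{app:main}

We work on $G$, and the rest of the argument is deterministic. Put $T_0=2F+2D\ln2D$. Every $D_{ij}$ exceeds $8$, so $D>8(n-1)\ge n$. Call round $t$ \emph{costly} if it explores or if $t\le F$. Every other round has $S_t=C_t=\{1\}$.

\begin{lem}\label{lem:count}
Under either rule, at most $F+D(\ln t+\frac18)$ rounds up to any time $t\ge1$ are costly. There is a time $\tau\le T_0-n$ such that every round $t>\tau$ has $t>F$ and $B_t=\{1\}$.
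\end{lem}

\begin{proof}
Consider an exploring round $t>F$ with anchor $a$. For each candidate $j\ne a$, some opponent $b$ has $u_{ba}\ge u_{ja}$. Indeed, if the first layer is added, it contains $j$ and we take $b=j$. Otherwise we take the first max-min pick.

If $a\ne1$, choose $j=1$, so that $u_{ab}>\frac12$ and $u_{ba}>\frac12+\Delta_a$. If $a=1$, choose any other candidate $j$, so that $u_{ab}>\frac12+\Delta_b$ and $u_{ba}>\frac12$. Since $u_{ab}+u_{ba}=1+2c_{ab}$, in both cases
\begin{equation}\label{eq:pair}
n_{ab}<D_{ab}\ln t.
\end{equation}
The round increments $n_{ab}$. So, up to time $t$, a given pair serves in this role at most $D_{ab}\ln t+1\le D_{ab}(\ln t+\frac18)$ times. Summing over pairs proves the first claim.

If rounds $1,\dots,t$ are all costly, the first claim and $\ln t\le\ln 2D+\frac t{2D}-1$ give $t\le T_0-\frac74D\le T_0-n$. Let $\tau$ be the largest such $t$. Round $\tau+1>F$ puts item $1$ in the holding set, and it stays there because it remains a candidate.
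\end{proof}

It now suffices to find a time, no earlier than $\tau$, with two properties:
\begin{itemize}
\item[(i)] at most $KT_0-n$ rounds up to that time are costly;
\item[(ii)] in the later rounds up to $T$, each $i\ne1$ is played at most $D_{\max}\ln T+2$ times.
\end{itemize}
Each play counted in (ii) costs $\hat\Delta_i/(m+1)$, and $\frac2{m+1}\sum_i\hat\Delta_i\le n\hat\Delta_{\max}$. So (i) and (ii) imply \eqref{eq:main}.

\paragraph{(a) The balanced rule.} Take the time $\tau$, so that (i) holds with $K=1$. For $i\neq1$, let $h_i\le n_{1i}$ be the number of times $i$ has been an opponent of anchor $1$, and let $\mu=\min_ih_i$. We claim that
\[
\text{at all times, at least $m$ of the $h_i$ are at most $\mu+1$.}
\]
This holds initially. Consider an exploring round with anchor $1$. If at least $m$ counters equal $\mu$, they are at most $\mu+1$ afterwards. Otherwise all counters equal to $\mu$ are incremented, so $\mu$ rises by one while no counter rises by more. This proves the claim. Hence, in an exploring round $t\in(\tau,T]$ with max-min pick $b$, every opponent $i$ has
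\[
h_i\le h_b+1\le n_{1b}+1<D_{\max}\ln T+1
\]
by \eqref{eq:pair}. Each such play increments $h_i$, so (ii) holds.\hfill$\square$

\paragraph{(b) The original rule.} Take the time $\exp(T_0/\varepsilon^4)$. By Lemma~\ref{lem:count} and $F+D/8+n\le T_0$, (i) holds with $K=2D/\varepsilon^4$.

Consider a later exploring round $t\le T$. Its anchor is $1$. Put $L=\ln t\ge T_0/\varepsilon^4$ and $\rho_j=\Delta_j^2n_{1j}/\alpha$ for $j\ne1$. Lemma~\ref{lem:count} gives $\max(n_{ij},F)\le T_0L\le L^2$. Also $2\ln L\le2\sqrt L\le\varepsilon^2L$, because $T_0\geq4$. So \eqref{eq:conf} yields
\begin{equation}\label{eq:sharp}
p_{ij}+(1-\varepsilon)c_{ij}\le u_{ij}\le p_{ij}+(1+\varepsilon)c_{ij}.
\end{equation}
We have $c_{1i}=\Delta_i\sqrt{L/\rho_i}$ and $\varepsilon\le\Delta_i/10\le\frac1{20}$. The upper bound in \eqref{eq:sharp} therefore gives
\begin{equation}\label{eq:up}
u_{i1}>\tfrac12\ \Rightarrow\ \rho_i\le(1+3\varepsilon)L,
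\qquad
u_{i1}\ge\tfrac12-2\varepsilon\ \Rightarrow\ \rho_i\le\big(\tfrac{1.05}{0.8}\big)^2L\le2L.
\end{equation}

Call $j\ne1$ \emph{due} if $\rho_j\le(1+4\varepsilon)L$. Item $1$ is played in every round after $\tau$, so $n_{ji}\le n_{1j}+\tau\le n_{1j}+\varepsilon L$ for all $i\ne j$. As $\Delta_j^2<\alpha$, a due item has $c_{ji}\ge\Delta_j/\sqrt{1+5\varepsilon}$. The lower bound in \eqref{eq:sharp} then gives
\[
u_{ji}\ge p_{ji}+(1-4\varepsilon)\Delta_j\ge\tfrac12+(p_{ji}-p_{j1})-2\varepsilon .
\]
For $i\ne1$ this exceeds $\frac12$. Thus every due item lies in the first layer $C([n]\sm\{1\})$, and its score is always at least $\frac12-2\varepsilon$. There are two cases.

\emph{Case 1: some due item is not played.} Then the first layer was not added, so every opponent $i$ was a max-min pick preferred to that item. Hence $u_{i1}\ge\frac12-2\varepsilon$, and \eqref{eq:up} gives $n_{1i}\le\frac12D_{\max}\ln T$. Each $i\ne1$ is therefore played in at most $\frac12D_{\max}\ln T+1$ such rounds.

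\emph{Case 2: every due item is played.} Let $\rho=\min_j\rho_j$, which is nonnegative and never decreases. Some item other than $1$ is a candidate, so $\rho\le(1+3\varepsilon)L\le2\ln T$ by \eqref{eq:up}. The round raises $\rho_j$ by at least $4/D_{\max}$ for each due $j$. Every other $\rho_j$ already exceeds $\rho$ by more than $\varepsilon L\ge4/D_{\max}$. So $\rho$ rises by at least $4/D_{\max}$, and there are at most $\frac12D_{\max}\ln T+1$ such rounds.

Adding the two cases gives (ii).\hfill$\square$

\subsection{Proof of Thm.~\ref{thm:exp}}

The algorithm does not depend on $\delta$, so \eqref{eq:main} bounds the $(1-\delta)$-quantile of $R_T$ for every $\delta\in(0,1)$. The mean is the integral of the quantiles, and $\int_0^12f(\delta)\,d\delta=\frac{2\alpha-1}{\alpha-1}f(1)$.\hfill$\square$

\section{Supplementary for Sec.~\ref{sec:false}}

\subsection{Proof of Thm.~\ref{thm:false}}\label{app:false}

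All asymptotics are as $\alpha\to\infty$, uniformly in the round. Take
\[
m=\alpha^4,\quad k=m+1,\quad n=m+9,\quad T=\lceil e^{\alpha^{10}}\rceil,\quad \eta=\alpha^{-30},\quad \delta=\alpha^{-18001}.
\]
Item $1$ has weight $1$. There are $m-2$ \emph{middle} items of weight $\eta$, and ten \emph{low} items $z_1,\dots,z_{10}$ of weight $\eta^2$. Each exploring round omits exactly eight items. We have $F\to1$, $D_{\max}=(16+o(1))\alpha$ and $D=O(\alpha^9)$. So the right side of \eqref{eq:main} with $K=1$ is $(16+o(1))\alpha\ln T$.

\paragraph{The event.} Let $H$ be the event that each of the first $\alpha^{20}$ exploring rounds ranks the items present in the following order, where $t$ is the round number: the $z_r$ with $t\le3r$, then item $1$, then the middle items, then the other low items. The order within each group is free.

A round $t>30$ violates this order with conditional probability at most $n^2\eta$. The total weight is at most $2$, so a round $t\le30$ obeys it with conditional probability at least $(\eta^2/2)^{10}(1-n^2\eta)$. Hence
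\[
\Pr(H)\ge(\eta^2/2)^{300}(1-n^2\eta)^{\alpha^{20}}\ge3\delta,\qquad\text{so}\qquad\Pr(G\cap H)\ge2\delta.
\]

We work on $G\cap H$. Since $F<2$, and all $u_{ij}$ are infinite in round $1$, we have $u_{ij}>p_{ij}$ in every round. So the anchor is always $1$, and $u_{ij}\le\frac12$ is possible only if $j$ is heavier than $i$. By Lemma~\ref{lem:count}, only $O(\alpha^{19})$ rounds up to $T$ explore, so $H$ governs all of them.

\paragraph{Step 1: the first thirty rounds.} In these rounds all $u_{ij}>\frac12$, so each round explores and uses only max-min picks. Since $n_{ji}\le n_{j1}$, the score of $j$ lies in $[c_{j1},c_{j1}+1]$. For large $\alpha$ and $2\le t\le30$, these intervals are disjoint for distinct values of $n_{j1}$. So items omitted earlier are picked before items never omitted, of which there are more than eight. Thus no item is omitted twice in these rounds. It follows that, from round $31$ to round $T$,
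\begin{equation}\label{eq:wins}
w_{z_ri}\text{ is constant and lies in }\{3r-2,3r-1,3r\}\quad\text{for every heavier item }i.
\end{equation}

\paragraph{Step 2: a round with no low candidate.} If a low item is a candidate, then either it is played, or all $m$ opponents are max-min picks preferred to it, and so have $u_{i1}>\frac12$. As in \eqref{eq:pair}, $u_{i1}>\frac12$ forces $n_{1i}<D_{\max}\ln t$ for $t\ge2$. Hence only $O((10+n/m)\alpha\ln\alpha)$ rounds up to $2\alpha^3$ have a low candidate. Fix a round $t_1\in[\alpha^3,2\alpha^3]$ that has none. At most $16\alpha^3$ items have been omitted by then, so some middle item $g$ was played in every exploring round before $t_1$.

\paragraph{Step 3: low items become candidates one at a time.} For a low item $z$ and $t_1\le t\le T$, put
\[
\lambda_t=4\alpha\ln t,\qquad E_z(t)=\max_{i\text{ heavier than }z}\frac{\max(n_{zi}-2w_{zi},0)^2}{n_{zi}}.
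\]
Rearranging $u_{zi}>\frac12$ shows that $z$ is a candidate exactly when $\lambda_t>E_z(t)$. By \eqref{eq:wins}, $E_z$ is nondecreasing.

Call $z$ \emph{new} at $t>t_1$ if it is a candidate at $t$ but not at $t-1$. Then $\lambda_{t-1}\le E_z(t)<\lambda_t$, and $\lambda_t-\lambda_{t-1}\le4\alpha/(t-1)=o(1/\lambda_t)$ because $t>\alpha^3$. Suppose that the maximum defining $E_z(t)$ is attained by a pair with $s$ comparisons and $w$ wins for $z$. Then $E_z(t)=s-4w+4w^2/s$ with $1\le w\le30$. So $s=\lambda_t+O(1)$, and the fractional part of $\lambda_t$ is $(4w^2+o(1))/\lambda_t$.

Thus $t$ determines $w$, and by \eqref{eq:wins} $w$ determines $z$. So at most one low item is new in any round. Moreover, if a new item is played together with all heavier items, then $E_z$ rises by at least $1-o(1)>\lambda_{t+1}-\lambda_{t-1}$, and $z$ is not a candidate at $t+1$.

\paragraph{Step 4: the middle items pad every exploring round.} We show by induction on $t\in[t_1,T]$ that every low candidate at $t$ is new, and that $g$ was played in every exploring round before $t$. Both statements hold at $t_1$.

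Suppose they hold at $t$. Then $g$ and $1$ have identical records against each low item, so a low item lies in $C([n]\sm\{1\})$ exactly when it is a candidate. This first layer therefore consists of the $m-2$ middle items and at most one low item. If the round explores, as it does whenever there is a low candidate, the whole layer is added. So $g$ is played again, and by Step 3 the low candidate, if any, is not a candidate at $t+1$. This completes the induction.

\paragraph{Step 5: the regret.} By Step 4, every exploring round in $[t_1,T]$ contains exactly two low items. Also, each low item fails to be a candidate at $T-1$ or at $T$, so it has been played at least $\lambda_{T-1}$ times. The number of exploring rounds is therefore at least
\[
\tfrac{10}{2}(\lambda_{T-1}-t_1)=(20-o(1))\alpha\ln T.
\]
Each costs at least $(1-\eta)m/(m+1)$. So $R_T\ge(20-o(1))\alpha\ln T$ on $G\cap H$, which exceeds $(16+o(1))\alpha\ln T$ for large $\alpha$.\hfill$\square$

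\end{document}
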